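\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{url}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}^D}
\newcommand{\PD}{\mathbb{S}^D_{++}}
\newcommand{\Dw}{\mathcal{D}_\omega}
\newcommand{\DLD}{\mathcal{D}_{\mathrm{LD}}}
\newcommand{\GL}{\mathrm{GL}}
\DeclareMathOperator{\tr}{tr}

\title{One doubling is enough: a first-order proof\\ of the naturality of LogDet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A loss for learning covariance matrices should not depend on the coordinates in which the data were recorded.
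Lecha, Bronstein and Jones showed that this requirement singles out one Bregman divergence, up to scale: the \textbf{LogDet divergence}.
Their proof classifies the invariant bilinear forms on the positive definite cone, and then uses third derivatives to decide which are Hessians.
We give a half-page proof that differentiates once.
Comparing a matrix $A$ with $2A$ determines the gradient of the generator by substitution, in every dimension and without representation theory.
The same substitutions also characterise LogDet among all losses that can be trained from samples, with no regularity assumption.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Covariance matrices describe how data vary, but their entries depend on a choice of units and axes.
An invertible linear change of coordinates $J$ replaces a covariance $A$ by $JAJ^\top$.
If a loss is to compare a target with a model independently of this choice, it must be unchanged when both are transformed together: it must be \textbf{congruence-invariant}.

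This requirement is the basis of \emph{Intrinsic Geometry Matching} \citep{lecha2026}, which learns the local covariance of an observed diffusion.
Training from samples leads there to the class of \textbf{Bregman divergences}, and the main theorem, \emph{naturality of the LogDet divergence}, says that the invariant members of this class are exactly the positive multiples of LogDet.

The existing proof studies the \emph{Hessian} of the generator.
This is convenient because a generator is only determined up to an affine term, which the Hessian does not see.
However, a Hessian is a bilinear form on a space of matrices, and it takes work to find the invariant forms and to test which of them can be integrated.

We study the \emph{gradient}, which is a single matrix at each point.
The affine term survives in the gradient as an unknown constant, but invariance under the doubling $A\mapsto 2A$ tells us what that constant is.
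Once it is subtracted, symmetry forces the gradient to be a multiple of $A^{-1}$.

\paragraph{Main contributions:}
\begin{enumerate}[label={C\arabic*.}, nosep]
\item We prove the naturality theorem using one differentiation and elementary matrix algebra (Proposition~\ref{prop:naturality}).
The proof covers every differentiable, strictly convex generator and every dimension $D\geq1$.
\item We reuse the argument to show that LogDet is the only invariant loss that can be trained from samples, without assuming that the loss is Bregman or even continuous (Proposition~\ref{prop:samplewise}).
\end{enumerate}

\section{Background}
\label{sec:background}

\subsection{Bregman divergences on positive definite matrices}
\label{subsec:bregman}

Let $\Sym$ be the space of real symmetric $D\times D$ matrices, and $\PD$ the open convex cone of positive definite ones.
Gradients take values in $\Sym$ and refer to the inner product $\langle H,K\rangle=\tr(HK)$.

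\begin{definition}
A \textbf{generator} is a differentiable, strictly convex function $\omega:\PD\to\R$.
Its \textbf{Bregman divergence} is
\[
\Dw(A,B)=\omega(A)-\omega(B)-\langle\nabla\omega(B),A-B\rangle .
\]
\end{definition}

By strict convexity $\Dw(A,B)>0$ for $A\neq B$, and adding an affine function to $\omega$ leaves $\Dw$ unchanged.
Since $\nabla\log\det A=A^{-1}$, the generator $-\log\det$ gives the \textbf{LogDet divergence}, or Stein's loss \citep{james1961},
\[
\DLD(A,B)=\tr(B^{-1}A)-\log\det(B^{-1}A)-D .
\]
We call a function $\mathcal D$ on $\PD\times\PD$ \textbf{congruence-invariant} if
\begin{equation}
\label{eq:invariance}
\mathcal D(JAJ^\top,JBJ^\top)=\mathcal D(A,B)
\qquad\text{for all } A,B\in\PD,\ J\in\GL(D).
\end{equation}

\subsection{Characterising LogDet by invariance}
\label{subsec:earlier}

In \textbf{one dimension}, congruence is scaling and the characterisation is well known; \citet{patton2011} gives it for the QLIKE loss of volatility forecasting.
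\citet[Proposition~1]{molnar2015} prove it for matrix generators of the special form $\tr f(A)$, by showing that $f$ is twice differentiable and then solving $f''(x)=t^2f''(tx)$.

For \textbf{general generators}, \citet[Appendix~A]{lecha2026} proceed in three stages.
A Taylor expansion and polarisation show that the Hessian is invariant.
For $D\geq2$, irreducibility of the traceless symmetric matrices under $O(D)$ then gives the Hessian at $B$ the form
\begin{equation}
\label{eq:two-parameter}
a\tr(B^{-1}HB^{-1}K)+b\tr(B^{-1}H)\tr(B^{-1}K).
\end{equation}
Finally, symmetry of the third derivative forces $b=0$.
The case $D=1$ is treated separately.
The first stage assumes $\omega\in C^2$, so a further regularity argument is needed to reach all differentiable generators.

The work closest in strategy to ours comes from \textbf{Hessian geometry}.
\citet{ishi} shows that an $\mathrm{SL}(D)$-invariant Hessian metric on $\PD$ has a potential of the form $V(\det A)$, the class studied by \citet{ohara2013}.
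For smooth generators with positive definite Hessian, this reduces the naturality theorem to a problem in one variable.
Ishi obtains the invariant potential from a fixed point theorem for affine actions of semisimple Lie groups, which rests on Whitehead's lemma in Lie algebra cohomology.
We also normalise the generator by finding a fixed point, but the scalar matrices in $\GL(D)$ let us write it down directly.

\section{A first-order approach to naturality}
\label{sec:naturality}

\subsection{Doubling determines the gradient}

We first state the theorem of \citet{lecha2026}.

\begin{proposition}[Naturality of LogDet]
\label{prop:naturality}
Let $D\geq1$, and let $\omega:\PD\to\R$ be differentiable and strictly convex.
Then $\Dw$ is congruence-invariant if and only if $\Dw=a\,\DLD$ for some $a>0$.
\end{proposition}

Differentiating \eqref{eq:invariance} in $A$ shows that $F=\nabla\omega$ satisfies
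\begin{equation}
\label{eq:gradient}
J^\top\big[F(JAJ^\top)-F(JBJ^\top)\big]J=F(A)-F(B)
\qquad\text{for all } A,B\in\PD,\ J\in\GL(D).
\end{equation}
We solve this equation by substitution.
The choice $J=\sqrt2\,I$ shows that, after subtracting a constant, $F(2A)=\tfrac12F(A)$.
The choice $B=2A$ then turns \eqref{eq:gradient} into $J^\top F(JAJ^\top)J=F(A)$, whose only solutions are the multiples of $A^{-1}$.
The complete proof is in App.~\ref{app:naturality}.

\paragraph{No integrability test is needed.}
Orthogonal symmetry is applied to the single matrix $F(I)$, and leaves just one free parameter.
The extra parameter $b$ in \eqref{eq:two-parameter} never appears, so we do not have to eliminate it.

\paragraph{Why doubling works.}
Equation~\eqref{eq:gradient} says that $\GL(D)$ acts on the affine space of shifted gradients $\{F-C:C\in\Sym\}$.
The matrix $\sqrt2\,I$ acts as a dilation of ratio $2$, so has exactly one fixed point.
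Since it commutes with every $J$, that point is fixed by the whole group.
This use of a central element is a standard device in group cohomology, known as \emph{Sah's lemma} \citep{sah1968}.
It explains the substitutions, but the proof does not rely on it.

\subsection{Sample-wise training needs no regularity}

Combining naturality with the characterisation of Bregman divergences by \citet{banerjee2005}, \citet{lecha2026} conclude that no other sufficiently regular invariant loss can be trained from samples.
We solve \eqref{eq:gradient} for \emph{arbitrary} maps $F$, so we can reach this conclusion directly and drop the regularity.

\begin{definition}
\label{def:samplewise}
A \textbf{loss} is a function $\mathcal D:\PD\times\PD\to[0,\infty)$ that vanishes exactly when its arguments agree.
It is \textbf{sample-wise} if there is a function $s:\R^D\times\PD\to\R$ such that
\[
\E[s(Z,B)]-\mathcal D\big(\E[ZZ^\top],B\big)
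\]
is independent of $B$, for each finitely supported random vector $Z$ with $\E[ZZ^\top]\in\PD$.
\end{definition}

In geometry matching, $Z$ is a rescaled increment of the observed process and $B$ is the model.
The definition asks that training on the scores $s(Z,B)$ be the same, up to a constant, as training against the unknown second moment.

\begin{proposition}[Naturality without regularity]
\label{prop:samplewise}
A loss is sample-wise and congruence-invariant if and only if it equals $a\,\DLD$ for some $a>0$.
\end{proposition}

The proof is in App.~\ref{app:samplewise}.
Its first step is the classical observation that expected scores are affine in the underlying distribution, which produces the Bregman form \citep{savage1971}.

\section{Conclusion}

The naturality of LogDet is a first-order fact.
Congruence invariance gives a linear equation for the gradient of the generator, and comparing $A$ with $2A$ solves it.
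This replaces the classification of invariant bilinear forms and the third-derivative calculation, and needs no smoothness beyond that in the definition of a Bregman divergence.

\appendix

\section{Naturality by doubling}
\label{app:naturality}

We first solve \eqref{eq:gradient}, and then apply the solution to $\nabla\omega$.

\begin{lemma}[Doubling]
\label{lem:doubling}
If a map $F:\PD\to\Sym$ satisfies \eqref{eq:gradient}, then $F(A)=C-aA^{-1}$ for some constants $C\in\Sym$ and $a\in\R$.
\end{lemma}

\begin{proof}
With $J=\sqrt2\,I$, equation~\eqref{eq:gradient} reads $2F(2A)-F(A)=2F(2B)-F(B)$.
So $2F(2A)-F(A)$ is a constant $C$, and the map $G=F-C$ obeys
\[
G(2A)=\tfrac12\,G(A).
\]
Since \eqref{eq:gradient} involves only differences, it also holds for $G$.
Setting $B=2A$ in it and multiplying by $2$ gives $J^\top G(JAJ^\top)J=G(A)$.
In particular,
\begin{equation}
\label{eq:equivariant}
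J^\top G(JJ^\top)J=G(I)\qquad\text{for all }J\in\GL(D).
\end{equation}
For orthogonal $J$ this says $J^\top G(I)J=G(I)$, so $v^\top G(I)v$ has the same value $-a$ at every unit vector $v$.
As $G(I)$ is symmetric, $G(I)=-aI$.
Now $J=A^{1/2}$ in \eqref{eq:equivariant} gives $G(A)=-aA^{-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:naturality}]
Suppose that $\Dw$ satisfies \eqref{eq:invariance}.
The gradient of $\Dw(A,B)$ in $A$ is $\nabla\omega(A)-\nabla\omega(B)$, and $\langle K,JHJ^\top\rangle=\langle J^\top KJ,H\rangle$.
By the chain rule, taking the gradient of \eqref{eq:invariance} in $A$ therefore gives \eqref{eq:gradient} for $F=\nabla\omega$.
Lemma~\ref{lem:doubling} yields $\nabla\omega(A)=C-aA^{-1}$ and, since $\PD$ is connected,
\begin{equation}
\label{eq:generator}
\omega(A)=-a\log\det A+\langle C,A\rangle+\text{const}.
\end{equation}
Hence $\Dw=a\,\DLD$.
Both $\Dw(2I,I)$ and $\DLD(2I,I)=D(1-\log2)$ are positive, so $a>0$.

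For the converse, congruence by $J$ replaces $B^{-1}A$ with $J^{-\top}(B^{-1}A)J^\top$, which has the same trace and determinant.
\end{proof}

\section{Naturality without regularity}
\label{app:samplewise}

We show that a sample-wise loss has the Bregman form, with some map $F$ in place of the gradient.
Lemma~\ref{lem:doubling} then identifies $F$, and differentiability follows.

\begin{proof}[Proof of Proposition~\ref{prop:samplewise}]
Let $\mathcal D$ be a sample-wise, congruence-invariant loss, and put
\[
\omega(X)=\mathcal D(X,I),\qquad \ell_B(X)=\mathcal D(X,I)-\mathcal D(X,B).
\]
Every $X\in\PD$ equals $\E[ZZ^\top]$ for some finitely supported $Z$, for instance a uniformly chosen column of $\sqrt D\,X^{1/2}$.
For any such $Z$, Definition~\ref{def:samplewise} gives $\ell_B(X)=\E[s(Z,I)-s(Z,B)]$.
Mixing two distributions therefore shows that $\ell_B$ preserves convex combinations.
Its graph is thus a convex set with empty interior in $\Sym\times\R$, so lies in a hyperplane, which is not vertical because $\PD$ is open.
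Hence $\ell_B$ is affine, with some gradient $F(B)\in\Sym$.
Since $\ell_B(B)=\omega(B)$,
\begin{equation}
\label{eq:bregman-form}
\mathcal D(X,B)=\omega(X)-\omega(B)-\langle F(B),X-B\rangle .
\end{equation}

By invariance,
\[
\mathcal D(JXJ^\top,JBJ^\top)-\mathcal D(JXJ^\top,JAJ^\top)=\mathcal D(X,B)-\mathcal D(X,A).
\]
By \eqref{eq:bregman-form} both sides are affine in $X$, and equating their gradients gives \eqref{eq:gradient}.
Lemma~\ref{lem:doubling} shows that $F(A)=C-aA^{-1}$, which is continuous.
So, as $A\to B$,
\[
0\leq\mathcal D(A,B)\leq\mathcal D(A,B)+\mathcal D(B,A)=\langle F(A)-F(B),A-B\rangle=o(\|A-B\|).
\]
In view of \eqref{eq:bregman-form}, this says that $\omega$ is differentiable with $\nabla\omega=F$.
Thus \eqref{eq:generator} holds and $\mathcal D=a\,\DLD$, with $a>0$ because $\mathcal D(2I,I)>0$.

Conversely, let $a>0$.
Then $a\,\DLD$ is a Bregman divergence, hence a loss, and it is congruence-invariant by Proposition~\ref{prop:naturality}.
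For $s(z,B)=a\,(z^\top B^{-1}z+\log\det B)$ and $A=\E[ZZ^\top]\in\PD$, we have
\[
\E[s(Z,B)]-a\,\DLD(A,B)=a\,(\log\det A+D),
\]
which does not depend on $B$.
\end{proof}

\end{document}
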